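\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\bK}{\mathbf K}
\newcommand{\br}{\mathbf r}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\hat\theta_n}
\newcommand{\tth}{\tilde\theta_n}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}

\title{The Determinant Factor in Projected Kernel Calibration:\\
Sharp Bounds and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
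\maketitle

\begin{abstract}
Tuo [arXiv:1705.03422] conjectured that the efficient projected kernel
calibration estimator is asymptotically equivalent to the joint posterior mode
of an orthogonal Gaussian process model, whose prior has an extra determinant
factor. We show that the answer depends on the kernel. We assume a uniform
random design, a true process and a regular computer model in the native
space, and an $L_2$ loss with a single, nondegenerate stationary point. The
conjecture holds for Mat\'ern kernels in every dimension. For the Gaussian
kernel on an interval, it fails when the Wronskian of the model sensitivities
at an endpoint has a simple zero at the optimal parameter. The worst local
error near such a parameter has the exact order $\sqrt{\log n/n}$. For a
phase-shift model and periodic kernels with Fourier coefficients $e^{-c|k|^a}$,
the conjecture holds if $a<2$, and the mode is inconsistent if $a\ge2$. The
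same determinant is hidden in the Bayesian version of projected kernel
calibration. We give a nonstationary kernel and a one-parameter model for which
this posterior concentrates at zero regardless of the optimal parameter,
although its joint mode is efficient.
\end{abstract}

\section{Introduction}

Computer models usually contain parameters that have to be estimated from
physical data. This task is called \emph{calibration}. The standard Bayesian
approach, due to Kennedy and O'Hagan \cite{KO}, describes the discrepancy
between the code and reality by a Gaussian process. Tuo and Wu
\cite{TW15,TW16} define the target of calibration as an $L_2$ projection. They
show that the Kennedy--O'Hagan method can miss this target, and they construct
an efficient frequentist estimator.

At the $L_2$ projection, the discrepancy is orthogonal to the sensitivities of
the computer model. Plumlee \cite{Plumlee} builds this constraint into the
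prior by means of an orthogonal Gaussian process (OGP); see also \cite{PJ}.
Tuo \cite{Tuo} builds it into a penalized least squares problem. The resulting
\emph{projected kernel} (PK) estimator is efficient. It is also the mode of a
posterior distribution, which \cite{Tuo} recommends for inference. As
formulated in \cite{Tuo}, the OGP and PK posteriors differ only by a factor
$(\det\bK_\theta)^{-1/2}$, where $\bK_\theta$ is the projected kernel matrix.
The role of this factor is left open there, and \cite[Section 5]{Tuo}
conjectures that the two modes are asymptotically equivalent.

To our knowledge, later work does not address this conjecture. Wang
\cite{Wang} shows that local maxima of the $L_2$ loss, as well as local minima,
produce local minima of the PK loss, and proposes a penalty against this
effect. Xie and Xu \cite{XX} prove a Bernstein--von Mises theorem for a
different procedure, which projects the posterior of the true process. The
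closest work in spirit is by Dunlop, Helin and Stuart \cite{DHS}, who compare
joint modes with and without a determinant factor for covariance
hyper-parameters in linear inverse problems. In their setting, the joint mode
is consistent with the determinant and inconsistent without it. We find that
the reverse can happen in calibration.

In this work, we determine how far the efficiency of the PK estimator extends
to these Bayesian procedures. The main idea is that the determinant measures a
quadrature error. It favors those parameters whose sensitivities can be
integrated accurately against a function observed \emph{without noise} on the
design. This preference does not involve the responses, and its strength
depends on the kernel. Under the conditions of Section \ref{sec_background}, it
moves the mode by $O_p(1/n)$ for Mat\'ern kernels. For the Gaussian kernel on an
interval it moves the mode by $O_p(\sqrt{\log n/n})$, and this order is
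attained. For the periodic Gaussian kernel it can make the mode inconsistent,
and for a nonstationary kernel it can make the whole PK posterior inconsistent.
In all our examples the $L_2$ loss has only one stationary point, so these
failures are separate from the one found in \cite{Wang}.

Section \ref{sec_background} reviews the two methods and states the conjecture.
Section \ref{sec_det} studies the determinant, and Section \ref{sec_cal} draws
the consequences for calibration. Section \ref{sec_disc} discusses the scope of
the results. All proofs are in Section \ref{sec_proofs}.

\section{Background}\label{sec_background}

Let $\Omega\subset\R^d$ be compact and convex with nonempty interior. The
physical data are
\[
y_i^p=\zeta(x_i)+\eps_i,\qquad i=1,\dots,n.
\]
The design points $x_1,x_2,\dots$ are independent and uniform on $\Omega$. The
errors are independent and identically distributed, independent of the design,
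with mean zero and variance $\sigma^2\in(0,\infty)$. The space $L_2$ refers to
the uniform probability measure on $\Omega$.

Let $K$ be a continuous covariance function on $\Omega\times\Omega$ such that
$\bK=(K(x_i,x_j))_{ij}$ is almost surely invertible. Denote its native space by
$\cH=\mathcal N_K(\Omega)$ and the native norm by $\|\cdot\|_K$.

\subsection{Target of Calibration}

Given a computer model $y^s(x,\theta)$, $\theta\in\Theta\subset\R^q$, the
target is
\[
\theta^*=\argmin_{\theta\in\Theta}\|\zeta-y^s(\cdot,\theta)\|^2_{L_2}.
\]
Let $g_\theta=\partial y^s(\cdot,\theta)/\partial\theta^T$ be the row vector of
sensitivities, and let $D_\theta$ be their Gram matrix in $L_2$. Both methods
have a tuning parameter $\lambda=\lambda_n$. We use the following conditions.
\begin{itemize}
\item[(A1)] $\Theta$ is compact and convex. The map
$\theta\mapsto y^s(\cdot,\theta)$ is $C^3$ from a neighborhood of $\Theta$ into
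$\cH$, and $D_\theta$ is invertible on $\Theta$.
\item[(A2)] $\zeta\in\cH$. The minimizer $\theta^*$ is unique and interior, and
it is the only stationary point of the $L_2$ loss in $\Theta$. The Hessian $V$
of this loss at $\theta^*$ is positive definite.
\item[(A3)] $\lambda_n$ is nonrandom, $\liminf n\lambda_n>0$ and
$\sqrt n\,\lambda_n\to0$.
\end{itemize}
Condition (A3) covers the choice $\lambda_n\asymp n^{-2m/(2m+d)}$, $m>d/2$, of
\cite{Tuo}. It also covers $\lambda_n\asymp1/n$, which corresponds to a fixed
prior variance.

\subsection{Review on Projected Kernel Calibration}

The entries of $e_\theta=g_\theta D_\theta^{-1/2}$ are orthonormal in $L_2$.
Let $Z$ be a centered Gaussian process with covariance $K$. The projected
kernel is the covariance of
$Z-\sum_je_{\theta,j}\langle Z,e_{\theta,j}\rangle_{L_2}$, and $\bK_\theta$ is
its matrix on the design. With $\br_\theta=(y_i^p-y^s(x_i,\theta))_{i=1}^n$,
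put
\[
J(\alpha,\theta)=\frac1n\|\br_\theta-\bK_\theta\alpha\|^2
+\lambda\,\alpha^T\bK_\theta\alpha,\qquad\alpha\in\R^n.
\]
The two posterior densities on $\R^n\times\Theta$ considered in
\cite[Section 4.3]{Tuo} are
\begin{equation}\label{posteriors}
\pi_{PK}\propto e^{-nJ/(2\sigma^2)},\qquad
\pi_{OGP}\propto(\det\bK_\theta)^{-1/2}e^{-nJ/(2\sigma^2)}.
\end{equation}

Two comments on this reading are needed. First, the OGP displays in \cite{Tuo}
print $K$ where the accompanying text specifies the projected kernel, and we
follow the text. Second, the displays have $e^{-J}$, which does not sharpen as
$n$ grows. We use the scaling of the normal likelihood. This leaves the PK mode
unchanged and gives the determinant less weight, so it is the reading more
favorable to the conjecture.

Define
$Q_n(\theta)=\min_\alpha J(\alpha,\theta)
=\lambda\,\br_\theta^T(\bK_\theta+n\lambda I)^{-1}\br_\theta$.
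The $\theta$-components of the two modes are
\begin{equation}\label{modes}
\hth=\argmin_{\theta\in\Theta}Q_n(\theta),\qquad
\tth=\argmin_{\theta\in\Theta}
\Big\{Q_n(\theta)+\frac{\sigma^2}{n}\log\det\bK_\theta\Big\}.
\end{equation}

\subsection{Goal of This Work}

The conjecture of \cite{Tuo} asserts that
\begin{equation}\label{conjecture}
\tth-\hth=o_p(n^{-1/2}).
\end{equation}
Our first goal is to find when (\ref{conjecture}) holds, and how badly it can
fail.

Our second goal concerns the PK posterior itself. The quadratic part of $J$ in
$\alpha$ has the matrix $\bK_\theta(\bK_\theta+n\lambda I)/n$. Integrating out
$\alpha$, we see that the marginal distribution $\Pi_n$ of $\theta$ under
$\pi_{PK}$ has density proportional to
\begin{equation}\label{marginal}
\{\det\bK_\theta\,\det(\bK_\theta+n\lambda I)\}^{-1/2}
e^{-nQ_n(\theta)/(2\sigma^2)}.
\end{equation}
Thus the determinant factor is absent from the PK estimator, but it is present
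in the PK credible regions.

\section{The Determinant Factor and Its Properties}\label{sec_det}

The results of this section involve only the design. We assume (A1) throughout.

\subsection{Connection to Quadrature}

Let $\cH_X$ be the space of functions in $\cH$ that vanish at $x_1,\dots,x_n$.
For $h\in L_2$, define
\begin{equation}\label{sdef}
s(h)=\sup\{\langle h,f\rangle_{L_2}:f\in\cH_X,\ \|f\|_K\le1\}.
\end{equation}
Then $s(h)^2$ is the conditional variance of $\langle Z,h\rangle_{L_2}$ given
$Z(x_1),\dots,Z(x_n)$, known as the Bayesian quadrature variance \cite{OHagan}.
Define the symmetric $q\times q$ matrices $\Sigma_\theta$ and $G_\theta$ by
\[
t^T\Sigma_\theta t=s(e_\theta t)^2,\qquad
t^TG_\theta t=\|e_\theta t\|_K^2,\qquad t\in\R^q.
\]
The matrix $G_\theta$ is positive definite and does not depend on $n$.

\begin{theorem}\label{th_general}
Almost surely, uniformly in $\theta\in\Theta$,
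\begin{equation}\label{det0}
\det\bK_\theta=(1+o(1))\det\bK\,\det G_\theta\,\det\Sigma_\theta.
\end{equation}
If {\rm(A3)} holds, then, uniformly in $\theta\in\Theta$,
\begin{equation}\label{detlambda}
\det(\bK_\theta+n\lambda I)
=(1+o_p(1))\,\lambda^q\det(\bK+n\lambda I)\det G_\theta.
\end{equation}
\end{theorem}

Hence the second determinant in (\ref{marginal}) acts like a fixed positive
prior density. Any trouble has to come from $\det\Sigma_\theta$.

\subsection{Mat\'ern Kernels}

The native space of a Mat\'ern kernel is a Sobolev space \cite{Wendland}. In
this case the determinant varies little with $\theta$.

\begin{theorem}\label{th_detmatern}
Suppose $\cH=H^m(\Omega)$ with equivalent norms, where $m>d/2$. Then
\[
\sup_{\theta\in\Theta}\|\nabla_\theta\log\det\bK_\theta\|=O_p(1).
\]
\end{theorem}

\subsection{The Gaussian Kernel}

Now let
\begin{equation}\label{gauss}
\Omega=[-1,1],\qquad K(x,y)=\exp\{-\beta(x-y)^2/2\},\qquad\beta>0.
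\end{equation}
Bayesian quadrature with this kernel is known to exhibit the Runge phenomenon;
see \cite[Section 4.4]{KKS}. The next theorem shows that, for a uniform random
design, the leading term of the determinant is decided at a single endpoint.
For $b=\pm1$, define the Wronskian
\[
W_b(\theta)=\det\Big(\frac{\partial^{\,i-1}e_{\theta,j}}{\partial x^{i-1}}(b)
\Big)_{i,j=1}^q.
\]
For $q=1$, this is the normalized sensitivity
$g_\theta(b)/\|g_\theta\|_{L_2}$. Let $\omega(x)=\prod_{i=1}^n(x-x_i)$, and let
$b_n\in\{-1,1\}$ be the endpoint at which $|\omega|$ is larger. By symmetry,
each value of $b_n$ has probability $1/2$.

\begin{theorem}\label{th_detgauss}
Assume {\rm(\ref{gauss})}. There are random variables $c_n>0$, free of
$\theta$, such that, uniformly in $\theta\in\Theta$,
\begin{equation}\label{wronskian}
(\det\bK_\theta)^{1/2}=(1+o(1))\,c_n(\det G_\theta)^{1/2}
\big\{|W_{b_n}(\theta)|+o_p(n^{-1})\big\}.
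\end{equation}
Moreover, there is a constant $C$ such that, with probability tending to one,
\begin{equation}\label{floor}
n^{-C}\le c_n^{-1}(\det\bK_\theta)^{1/2}\le C
\quad\text{for all }\theta\in\Theta.
\end{equation}
\end{theorem}

\subsection{Periodic Kernels}

The determinant can vary by much more than a power of $n$. Consider the
calibration of a phase shift, with
\begin{equation}\label{periodic}
\Omega=[0,2\pi],\qquad
K(x,y)=\sum_{k\in\mathbb Z}\rho_{|k|}e^{ik(x-y)},\qquad
y^s(x,\theta)=\sqrt2\cos(x-\theta).
\end{equation}
Here $\rho_k>0$, the sequence $k^2\rho_k$ is eventually nonincreasing, and
$\Theta$ is an interval of length less than $\pi$. The kernel is positive
definite once the two endpoints of $\Omega$ are identified. Put
\[
\Delta_n=\log\big(\rho_{\lceil n/2\rceil}/\rho_{\lfloor n/2\rfloor+1}\big),
\]
which is zero for odd $n$.

\begin{theorem}\label{th_detperiodic}
Assume {\rm(\ref{periodic})}. There are functions $C_n$, $\phi_n$ and
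$\gamma_n\le1$ of the design such that, uniformly in $\theta$,
\[
\log\det\bK_\theta
=C_n+\log\{\sin^2(\theta-\phi_n)+\gamma_n\cos^2(\theta-\phi_n)\}+o(1).
\]
The angle $\phi_n$ is uniformly distributed modulo $\pi$, and
$\log(1/\gamma_n)=\Delta_n+o_p(n)$.
\end{theorem}

We take $\phi_n$ in a fixed interval of length $\pi$ whose interior contains
$\Theta$.

\section{Calibration with the Determinant Factor}\label{sec_cal}

In this section we assume (A1)--(A3). To study local worst-case errors, we
sometimes let the true process be a nonrandom sequence $\zeta_n\to\zeta$ in
$\cH$. Its $L_2$ projection is denoted by $\theta_n^*$. Unless such a sequence
is mentioned, $\zeta_n=\zeta$. An estimate is said to hold on an event if it
holds after multiplication by the indicator of that event.

\subsection{Asymptotic Theory}

We start with the benchmark. For a fixed true process, (\ref{linear}) below is
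essentially \cite[Theorem 4.3]{Tuo}, with the sign as in \cite{XX}, and the
limit of $Q_n$ was found in \cite{Wang}. We give a proof because we also need
(\ref{quadratic}) and varying true processes.

\begin{proposition}\label{prop_pk}
For every sequence $\zeta_n\to\zeta$ in $\cH$,
\begin{equation}\label{linear}
\hth-\theta_n^*=2V^{-1}\frac1n\sum_{i=1}^n\eps_i\,g_{\theta^*}(x_i)^T
+o_p(n^{-1/2}).
\end{equation}
There are constants $c,C>0$, not depending on the sequence, such that with
probability tending to one,
\begin{equation}\label{quadratic}
c\|\theta-\hth\|^2\le Q_n(\theta)-Q_n(\hth)\le C\|\theta-\hth\|^2,
\qquad\|\nabla^2Q_n(\theta)\|\le C,
\end{equation}
for all $\theta\in\Theta$.
\end{proposition}

For Mat\'ern kernels, the conjecture holds in a stronger form.

\begin{theorem}\label{th_matern}
If $\cH=H^m(\Omega)$ with equivalent norms and $m>d/2$, then
$\tth-\hth=O_p(n^{-1})$.
\end{theorem}

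For the Gaussian kernel, we call an endpoint $b$ \emph{singular} if
$W_b(\theta^*)=0$ and $\nabla W_b(\theta^*)\ne0$.

\begin{theorem}\label{th_gauss}
Assume {\rm(\ref{gauss})}. The following statements hold for every $q\ge1$.
\begin{itemize}
\item[(i)] For every sequence $\zeta_n\to\zeta$ in $\cH$, we have
$\tth-\theta_n^*=O_p(\sqrt{\log n/n})$.
\item[(ii)] If $W_1(\theta^*)W_{-1}(\theta^*)\ne0$, then
{\rm(\ref{conjecture})} holds.
\item[(iii)] Suppose $b$ is singular. Then $W_b(\tth)=o_p(n^{-1})$ on the event
$\{b_n=b\}$, whereas $\sqrt n\,W_b(\hth)$ has a nondegenerate normal limit.
Hence {\rm(\ref{conjecture})} fails. If $q=1$, it also fails for every sequence
of local minimizers of the second criterion in {\rm(\ref{modes})}.
\item[(iv)] Suppose $b$ is singular. Then there are $c>0$ and a sequence
$\zeta_n\to\zeta$ in $\cH$ such that
\[
\liminf_{n\to\infty}\mathbf P\Big(\|\tth-\theta_n^*\|\ge c\sqrt{\log n/n}\Big)
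\ge\frac12.
\]
\end{itemize}
\end{theorem}

Thus $\tth$ behaves like Hodges' estimator \cite[Chapter 8]{vdV}. It sticks to
the hypersurface $\{W_{b_n}=0\}$, and it loses the $\sqrt n$ rate nearby.
Parts (i) and (iv) give the exact order of the loss.

\begin{example}\label{ex_freq}
Let $y^s(x,\theta)=e^{-\beta x^2/2}\sin(\theta x)$ and
$\zeta=y^s(\cdot,\pi/2)$. Conditions (A1) and (A2) hold when $\Theta$ is a
short interval around $\pi/2$. We have
$W_b(\theta)=b\,e^{-\beta/2}\cos\theta/\|g_\theta\|_{L_2}$, so both endpoints
are singular. Theorem \ref{th_gauss} gives $\tth=\pi/2+o_p(n^{-1})$, while
$\hth$ fluctuates on the scale $n^{-1/2}$.
\end{example}

This failure occurs only at special values of $\theta^*$. In the phase-shift
model, the kernel alone decides the outcome.

\begin{theorem}\label{th_periodic}
Assume {\rm(\ref{periodic})}. If $\log(\rho_k/\rho_{k+1})=o(k)$, then
{\rm(\ref{conjecture})} holds. Otherwise $\tth$ is inconsistent.

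More precisely, suppose $\Delta_n/n\to\Delta\in[0,\infty]$ along a subsequence.
Put $a_0=\langle\zeta,y^s(\cdot,\theta^*)\rangle_{L_2}$ and
\[
\mathcal I=\{\theta\in\Theta:a_0^2\sin^2(\theta-\theta^*)<\sigma^2\Delta\}.
\]
Along this subsequence, $\tth=\phi_n+o_p(1)$ on the event
$\{\phi_n\in\mathcal I\}$, which has probability $|\mathcal I|/\pi$, and
$\tth=\hth+o_p(n^{-1/2})$ on its complement.
\end{theorem}

For $\rho_k=e^{-ck^a}$ with $a,c>0$, the conjecture therefore holds in this
model exactly when $a<2$. The boundary case $a=2$ is the periodic Gaussian
kernel. For this kernel, $\tth$ is equivalent to $\hth$ along odd sample sizes
and inconsistent along even sample sizes.

\subsection{Bayesian Inference}

We now turn to the PK posterior $\Pi_n$. The next example uses the covariance
of a smooth process plus a Brownian motion started at the origin. Write
$x_+=\max(x,0)$.

\begin{theorem}\label{th_inconsistent}
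Let $\Omega=\Theta=[-1,1]$ and
\[
K(x,y)=e^{-(x-y)^2/2}+\min(x_+,y_+),\qquad
y^s(x,\theta)=\theta\min(x,0)e^{-x^2/2}+\theta^3x_+.
\]
Then {\rm(A1)} holds, and $\zeta=y^s(\cdot,\theta^*)$ satisfies {\rm(A2)} for
every $\theta^*\in(-1,1)$. For every $\zeta$ satisfying {\rm(A2)},
\[
\mathbf P\big(|\tth|\le n^{-n/64}\big)\to1,\qquad
\Pi_n\big(|\theta|\le n^{-n/64}\big)\to1\text{ in probability}.
\]
\end{theorem}

This kernel is positive definite, and its native space embeds continuously into
$H^1(\Omega)$, as required in \cite{Tuo}. The joint mode of $\pi_{PK}$ satisfies
(\ref{linear}). Nevertheless, the mass of the same posterior goes to zero
rather than to $\theta^*$, even if the computer model is perfect. So the
efficiency theorem of \cite{Tuo} cannot be extended to posterior consistency
without further assumptions.

For the Gaussian kernel, the damage appears on the scale $n^{-1/2}$.

\begin{theorem}\label{th_coverage}
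Assume {\rm(\ref{gauss})}. Let $b$ be singular, and put
$w=\nabla W_b(\theta^*)$. Let $\zeta_n=\zeta+n^{-1/2}g_{\theta^*}h$ with
$h\in\R^q$. Then, for every $t>0$,
\[
\Pi_n\big(|w^T(\theta-\theta^*)|>tn^{-1/2}\big)=O_p(1/\log n)
\quad\text{on }\{b_n=b\}.
\]
If $w^TV^{-1}D_{\theta^*}h\ne0$, then the equal-tailed credible interval for
$w^T\theta$, at any fixed level below one, has asymptotic coverage at most
$1/2$. Its coverage tends to zero if, in addition, $q=1$ and both endpoints are
singular, as in Example \ref{ex_freq}.
\end{theorem}

There is a simple remedy for the mode. Give the discrepancy vector the
normalized prior $N(0,\sigma^2\bK_\theta/(n\lambda))$ and integrate it out
\emph{before} maximizing. This replaces $\det\bK_\theta$ in (\ref{modes}) by
$\det(\bK_\theta+n\lambda I)$.

\begin{corollary}\label{coro_repair}
Under {\rm(A1)--(A3)}, for every kernel $K$, a minimizer of
$Q_n(\theta)+\sigma^2n^{-1}\log\det(\bK_\theta+n\lambda I)$ over $\Theta$ equals
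$\hth+o_p(n^{-1/2})$.
\end{corollary}

\section{Discussion}\label{sec_disc}

We have shown that the conjecture of \cite{Tuo} is true for Mat\'ern kernels and
false in general. The counterexamples concern the joint OGP mode and the PK
posterior in (\ref{posteriors}). They are not counterexamples for the marginal
posterior under a normalized Gaussian process prior, which is how the method of
\cite{Plumlee} is normally used. Corollary \ref{coro_repair} supports that
practice.

Some questions remain. Our analysis of the Gaussian kernel allows any number of
calibration parameters, but only one control variable. At degenerate zeros of
the Wronskian we have only the upper bound in Theorem \ref{th_gauss}(i). The
criterion in Theorem \ref{th_periodic} is proved for the phase-shift model only.
Finally, the kernel in Theorem \ref{th_inconsistent} is not stationary. We do
not know whether, under (A1)--(A3), $\Pi_n$ can be inconsistent for a stationary
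kernel with a positive spectral density.

\section{Technical Proofs}\label{sec_proofs}

The letters $c$ and $C$ denote positive constants that may change from line to
line. We abbreviate ``with probability tending to one'' as w.h.p.

\subsection{Some Lemmas}

Let $S:\cH\to\R^n$ be evaluation on the design, so that $\bK=SS^*$. Define the
operators $Tf=\mathbf E[K(\cdot,x_1)f(x_1)]$ and $T_n=S^*S/n$ on $\cH$. Note
that $\langle f,Th\rangle_K=\langle f,h\rangle_{L_2}$. For $\lambda>0$, put
$P_\lambda=\lambda(T_n+\lambda)^{-1}$, and let $P_0$ be the orthogonal
projection onto $\cH_X$. With $B=\bK+n\lambda I$, we have
\[
S^*B^{-1}S=1-P_\lambda\quad(\lambda\ge0),\qquad s(h)=\|P_0Th\|_K.
\]
We regard $e=e_\theta$ as a linear map from $\R^q$ to $\cH$, so that $e^*Te=I$.
For $\lambda\ge0$, write $P=P_\lambda$ and define
\[
\Gamma=e^*(1-P)e,\qquad R=e^*PTe,\qquad\Psi=e^*TPTe+R^T\Gamma^{-1}R.
\]

\begin{lemma}\label{le_algebra}
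If $\Gamma$ is invertible, then
$\det(\bK_\theta+n\lambda I)=\det B\,\det\Gamma\,\det\Psi$. If $\Psi$ is also
invertible, then for all $\br\in\R^n$,
\[
\br^T(\bK_\theta+n\lambda I)^{-1}\br
=\br^TB^{-1}\br-u^T\Gamma^{-1}u+z^T\Psi^{-1}z,
\]
where $f=S^*B^{-1}\br$, $u=e^*f$ and $z=e^*Tf+R^T\Gamma^{-1}u$.
\end{lemma}

\begin{proof}
By definition, $\bK_\theta=S(1-ee^*T)(1-Tee^*)S^*$. Put $M=e^*T^2e$ and
$U=(Se,STe)$. Then $\bK_\theta+n\lambda I=B+UEU^T$, where
\[
E=\begin{pmatrix}M&-I\\-I&0\end{pmatrix},\quad
E^{-1}=\begin{pmatrix}0&-I\\-I&-M\end{pmatrix},\quad
E^{-1}+U^TB^{-1}U=\begin{pmatrix}\Gamma&-R\\-R^T&-e^*TPTe\end{pmatrix}.
\]
We have $\det E=(-1)^q$, and the Schur complement of $\Gamma$ in the last matrix
is $-\Psi$. The matrix determinant lemma and the Woodbury formula give the two
identities.
\end{proof}

For $\lambda>0$, put $\Xi=T-T_n-\lambda$ and
$\eta=n^{-1}\sum_i\eps_iK(\cdot,x_i)$. Since $P(T_n+\lambda)=\lambda$,
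\begin{equation}\label{resolvent}
PT=\lambda+P\Xi,\qquad TPT=\lambda T+\lambda\Xi+\Xi P\Xi.
\end{equation}
We say that an estimate holds \emph{in $C^k$} if it holds uniformly on $\Theta$,
together with its $\theta$-derivatives up to order $k$.

\begin{lemma}\label{le_small}
Under {\rm(A1)} and {\rm(A3)}, we have
$\|P^{1/2}\Xi\|+\|P^{1/2}\eta\|_K=o_p(n^{-1/2})$. Moreover, in $C^2$,
\[
\Gamma=G_\theta+o_p(1),\qquad R=o_p(n^{-1/2}),\qquad\Psi/\lambda=I+o_p(1).
\]
\end{lemma}

\begin{proof}
By the central limit theorem in Hilbert spaces, $\sqrt n\,\eta$ is tight in
$\cH$, and $\sqrt n\,\Xi$ is tight in the space of Hilbert--Schmidt operators.
Hence $\|PT\|=o_p(1)$ by (\ref{resolvent}). The operator $T$ is self-adjoint
and injective, so its range is dense. Since $0\le P\le1$, it follows that
\begin{equation}\label{strong}
\sup_{f\in\mathcal C}\|P^{1/2}f\|_K=o_p(1)
\quad\text{for every compact }\mathcal C\subset\cH.
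\end{equation}
A compact set of Hilbert--Schmidt operators maps the unit ball into a relatively
compact set. Thus tightness and (\ref{strong}) give the first claim.

The entries of $e_\theta$ and their first two derivatives range over a compact
set, so (\ref{strong}) gives the claim for $\Gamma$. By (\ref{resolvent}),
\[
R=\lambda G_\theta+e^*P\Xi e,\qquad
e^*TPTe=\lambda(I+e^*\Xi e)+e^*\Xi P\Xi e.
\]
The remaining claims follow because $\lambda=o(n^{-1/2})$ and
$1/n=O(\lambda)$.
\end{proof}

\subsection{Proofs of Theorems \ref{th_general} and \ref{th_detmatern}}

Formula (\ref{detlambda}) follows from the two lemmas. For (\ref{det0}), take
$\lambda=0$. Almost surely the design is dense, so the spaces $\cH_X$ decrease
to $\{0\}$, and $P_0\to0$ uniformly on compact sets. Hence $\Gamma\to G_\theta$
in $C^1$. Since $P_0^2=P_0$, we can write
\[
\Psi=\Lambda^*\cM\Lambda,\qquad\Lambda=P_0Te,\qquad
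\cM=1+P_0e\Gamma^{-1}e^*P_0.
\]
Here $\Lambda^*\Lambda=\Sigma_\theta$, $\cM\ge1$, and $\cM\to1$ in operator
norm, in $C^1$. Thus $\Sigma_\theta\le\Psi\le(1+o(1))\Sigma_\theta$, and Lemma
\ref{le_algebra} gives (\ref{det0}). This proves Theorem \ref{th_general}.

Let $\partial$ denote a partial derivative in $\theta$. Wherever
$\Sigma_\theta$ is invertible, we have $\|\Lambda\Psi^{-1/2}\|\le1$. The terms
involving $\partial\Gamma$ and $\partial\cM$ are therefore bounded, and
\begin{equation}\label{derivative}
\partial\log\det\bK_\theta
=2\tr(\Psi^{-1}\Lambda^*\cM\,\partial\Lambda)+O(1).
\end{equation}
The trace is at most
$C\|\partial\Lambda\|/\lambda_{\min}(\Sigma_\theta)^{1/2}$ in absolute value.
To prove Theorem \ref{th_detmatern}, we bound this numerator and denominator.

Krieg and Sonnleitner show that, on a bounded convex domain, the minimal
worst-case error of $L_1$ approximation on the unit ball of $H^m$, from $n$
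uniform random points, has expectation $O(n^{-m/d})$. See
\cite[Theorem 1 and Proposition 1]{KS}, and \cite[Section 4]{KS} for noninteger
$m$. Since $f$ and $-f$ give the same data when $f\in\cH_X$, this implies
\[
\sup\{\|f\|_{L_1}:f\in\cH_X,\ \|f\|_K\le1\}=O_p(n^{-m/d}).
\]
The entries of $\partial e_\theta$ are uniformly bounded functions. By
(\ref{sdef}), $\sup_\theta\|\partial\Lambda\|=O_p(n^{-m/d})$.

For the denominator we use the classical bump function argument; see
\cite{Novak}. The functions $h=e_\theta t$ with $\|t\|=1$ are equicontinuous and
have unit $L_2$ norm. Hence each of them has constant sign and satisfies
$|h|\ge1/2$ on some cube in $\Omega$, whose side length does not depend on $h$.
Divide this cube into $\lceil(2n)^{1/d}\rceil^d$ equal subcubes. At least half
of them have no design point in their interior. Place a rescaled copy of a
fixed nonnegative smooth bump of height one in each of these. The sum $f$ lies
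in $\cH_X$, and $|\langle f,h\rangle_{L_2}|\ge c$. Also
$\|f\|_{H^m}\le Cn^{m/d}$, by scaling for integer $m$ and by interpolation
otherwise. Therefore $\lambda_{\min}(\Sigma_\theta)^{1/2}\ge cn^{-m/d}$ for all
$\theta$, which completes the proof.

\subsection{The Node Polynomial}

Let $m_k=k!/\beta^k$. For an entire function $F(z)=\sum_kF_kz^k$, put
\[
\|F\|_{\mathcal F}^2=\sum_km_k|F_k|^2
=\frac\beta\pi\int_{\mathbb C}|F(z)|^2e^{-\beta|z|^2}dA(z).
\]
The native space of (\ref{gauss}) consists of the functions
$e^{-\beta x^2/2}F(x)$ with real $F_k$ and $\|F\|_{\mathcal F}<\infty$, and the
native norm is $\|F\|_{\mathcal F}$; see \cite{Minh}. We need two facts about
$\omega$. Let $L_n=\frac12n\log n$.

\begin{lemma}\label{le_fock}
There are random variables $A_n=O_p(1)$ such that
$A_n^{-1}\|z^nh\|_{\mathcal F}\le\|\omega h\|_{\mathcal F}
\le A_n\|z^nh\|_{\mathcal F}$ for all entire functions $h$.
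\end{lemma}

\begin{proof}
Put $r_n=\{n/(32\beta)\}^{1/2}$, and let $n$ be so large that $r_n\ge2$. For
$|z|\ge r_n$,
\[
\big|\log|\omega(z)/z^n|\big|
\le\Big|\sum_ix_i\Big|\Big/r_n+n/r_n^2=O_p(1).
\]
So the contributions of $\{|z|\ge r_n\}$ to the two squared norms are
comparable. On $\{|z|\le r_n\}$, both $|\omega|$ and $|z^n|$ are at most
$(2r_n)^n$. Let $\mathcal A=\{3r_n\le|z|\le4r_n\}$. Cauchy's formula gives
$r_n^2\sup_{|z|\le r_n}|h|^2\le C\int_{\mathcal A}|h|^2dA$. Hence the inner
contribution to either squared norm is at most
\[
C(2/3)^{2n}e^{16\beta r_n^2}\int_{\mathcal A}|z^nh|^2e^{-\beta|z|^2}dA.
\]
Since $(2/3)^{2n}e^{n/2}\le1$, the lemma follows.
\end{proof}

\begin{lemma}\label{le_endpoint}
For every integer $j\ge0$,
\[
\int_0^{2L_n}v^j\,
\bigg|\frac{\omega(b_n(1-v/L_n))}{\omega(b_n)}-e^{-v}\bigg|\,dv=o_p(1).
\]
\end{lemma}

\begin{proof}
Fix $b\in\{-1,1\}$. The distances $t_i=|b-x_i|$ are uniform on $[0,2]$, and
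\[
\pi_b(t):=\frac{\omega(b(1-t))}{\omega(b)}=\prod_{i=1}^n(1-t/t_i).
\]
Standard truncation arguments give
$\sum_it_i^{-1}=(1+o_p(1))L_n$ and $\sum_it_i^{-2}=O_p(n^2)$. Consequently,
$\pi_b(v/L_n)\to e^{-v}$ in probability, uniformly for bounded $v$. Put
$\tau_n=\sqrt{\log n}/n$. The inequality $|1-u|\le e^{-u+u^2}$, $u\ge0$, shows
that w.h.p.
\begin{equation}\label{endzone}
|\pi_b(t)|\le e^{-L_nt/2}\quad\text{for }0\le t\le\tau_n.
\end{equation}

Next we consider $\tau_n\le t\le1$. As $p\downarrow0$,
\[
\frac1p\int_0^2(|1-1/v|^p-1)\,dv\to\int_0^2\log|1-1/v|\,dv=-2\log2.
\]
Fix $p\in(0,1)$ such that the left side is at most $-1$. Using
$(1-1/v)^p\le1-p/v$ for $v\ge2$, we obtain
\[
\mathbf E|1-t/t_1|^p=1+\frac t2\int_0^{2/t}(|1-1/v|^p-1)\,dv
\le1-\frac{pt}2\log\frac et.
\]
Let $a=j+2$. Markov's inequality gives
$\mathbf P(|\pi_b(t)|>n^{-a})\le n^{pa}\exp\{-c(\log n)^{3/2}\}$. Apply this,
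for both values of $b$, on a grid of mesh $n^{-a-2}$ in
$[-1+\tau_n,1-\tau_n]$. Between grid points, use the Markov brothers'
inequality $\|\omega'\|_\infty\le n^2\|\omega\|_\infty$ on $[-1,1]$. We conclude
that w.h.p. $|\omega|\le2n^{-a}\|\omega\|_\infty$ on $[-1+\tau_n,1-\tau_n]$.
Together with (\ref{endzone}), this also gives
$\|\omega\|_\infty=|\omega(b_n)|$.

Finally, $n^{-1/2}\log|\omega(1)/\omega(-1)|$ has a nondegenerate normal limit.
So w.h.p. $|\omega(-b_n)|\le n^{-a}|\omega(b_n)|$. Thus the ratio in the lemma
is at most $2n^{-a}$ in absolute value for all $v\ge L_n\tau_n$. For smaller
$v$, it is dominated by $e^{-v/2}$ and converges locally uniformly to $e^{-v}$.
The result follows.
\end{proof}

\subsection{Proof of Theorem \ref{th_detgauss}}

Let $F$ range over the antisymmetric elements of $\cH^{\otimes q}$, regarded as
functions of $\xi\in\Omega^q$. Put $\cL=(P_0T)^{\otimes q}$ and
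$F_\theta(\xi)=\det(e_{\theta,j}(\xi_l))_{j,l}$. Then
\begin{equation}\label{gram}
\|\cL F_\theta\|^2=q!\det\Sigma_\theta.
\end{equation}
Let $\cV(\xi)=\prod_{j<l}(\xi_l-\xi_j)$, and define
\[
u_F(\xi)=\frac{F(\xi)}{\cV(\xi)}\prod_le^{-\beta\xi_l^2/2},\qquad
\ell_b(F)=u_F(b,\dots,b).
\]
Since $F$ is entire and antisymmetric, $u_F$ is entire and symmetric. By the
closed graph theorem, $\|u_F\|_{C^r(\Omega^q)}\le C_r\|F\|$ for every $r$.
Taylor expansion gives $\ell_b(F_\theta)=\kappa W_b(\theta)$, where
$\kappa=e^{-q\beta/2}/\prod_{j<q}j!$.

First we derive a series for $\|\cL F\|$. We write $\asymp$ for equality up to
factors which, together with their reciprocals, are $O_p(1)$ uniformly in $F$.
By Lemma \ref{le_fock}, the functions
\[
f_k(x)=m_{n+k}^{-1/2}e^{-\beta x^2/2}\omega(x)x^k,\qquad k\ge0,
\]
form a Riesz basis of $\cH_X$ with bounds $A_n^{\pm1}$. Hence
$\|\cL F\|^2\asymp\sum_{k_1,\dots,k_q}
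\langle F,f_{k_1}\otimes\dots\otimes f_{k_q}\rangle_{L_2}^2$.
By antisymmetry, it suffices to sum over $k_1<\dots<k_q$, and we may replace
$\prod_l\xi_l^{k_l}$ by $\det(\xi_l^{k_j})/q!$.

Now $\det(\xi_l^{k_j})=\cV(\xi)\chi_k(\xi)$, where $\chi_k$ is a Schur
polynomial of degree $\nu(k)=\sum_j(k_j-j+1)$. It is a sum of at most
$q^{\nu(k)}$ monomials, so $|\chi_k|\le q^{\nu(k)}$ on $\Omega^q$. There are at
most $q^\nu$ indices $k$ with $\nu(k)=\nu$. We obtain, for some random
$\kappa_n>0$,
\begin{equation}\label{series}
\|\cL F\|^2\asymp\kappa_n^2\sum_kw_kI_n(u_F\chi_k)^2,\qquad
w_k=\prod_{j=1}^q\frac{m_{n+j-1}}{m_{n+k_j}},
\end{equation}
where
\[
I_n(u)=L_n^{q^2}\int_{\Omega^q}u(\xi)\cV(\xi)^2
\prod_l\frac{\omega(\xi_l)}{\omega(b_n)}\,d\xi.
\]
With $\nu=\nu(k)$, the weights satisfy
$\{\beta/(n+q+\nu)\}^\nu\le w_k\le(\beta/n)^\nu$.

Substitute $\xi_l=b_n(1-v_l/L_n)$. By Lemma \ref{le_endpoint}, $I_n$ becomes
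integration against a signed density that converges in probability to
$\cV(v)^2e^{-\sum v_l}$ on $\R_+^q$. The convergence holds in $L_1$ with any
polynomial weight.

If $\ell_{b_n}(F)=0$, then $|u_F|\le C\|F\|\|v\|/L_n$. The sum
$\sum_\nu(q^3\beta/n)^\nu$ is bounded for large $n$, so (\ref{series}) gives
$\|\cL F\|\le O_p(L_n^{-1})\kappa_n\|F\|$. For each $b$, fix $F^b$ with
$\ell_b(F^b)=1$. Then $\|\cL F^{b_n}\|\asymp\kappa_n$. The upper bound follows
in the same way, and the lower bound comes from the term with $\nu(k)=0$.
Decomposing a general $F$ as $\ell_{b_n}(F)F^{b_n}$ plus a remainder, we arrive
at
\begin{equation}\label{rankone}
\cL F=\|\cL F^{b_n}\|\,\{\ell_{b_n}(F)\psi_n+\mathcal R_nF\},\qquad
\|\psi_n\|=1,\quad\|\mathcal R_n\|=O_p(L_n^{-1}),
\end{equation}
where $\mathcal R_n$ is linear. Formulas (\ref{det0}), (\ref{gram}) and
(\ref{rankone}) prove (\ref{wronskian}), with
$c_n=\kappa\|\cL F^{b_n}\|(\det\bK/q!)^{1/2}$. The upper bound in
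(\ref{floor}) follows.

It remains to prove the lower bound. The entire function $u=u_{F_\theta}$ is
not identically zero, and it depends continuously on $\theta$. By compactness,
there are $r$ and $c_0>0$ with the following property. For all $\theta$ and
both endpoints $b$, the Taylor polynomial $p$ of degree $r$ of $u$ at
$(b,\dots,b)$ has a coefficient of modulus at least $c_0$.

Take $b=b_n$, and let $N$ be the largest modulus of a coefficient of $p$ as a
polynomial in $v$. Then $N\ge c_0L_n^{-r}$. The limiting density defines a
positive definite quadratic form on polynomials of degree at most $r$. Also
$|u-p|\le C(\|v\|/L_n)^{r+1}$. Hence w.h.p., for all $\theta$,
\[
I_n(up)=I_n(p^2)+I_n((u-p)p)\ge cN^2-CNL_n^{-r-1}\ge cL_n^{-2r}.
\]
The polynomial $p$ is symmetric, so it is a linear combination, with bounded
coefficients, of the $\chi_k$ with $\nu(k)\le r$. One of these satisfies
$|I_n(u\chi_k)|\ge cL_n^{-2r}$, and its weight is at least $cn^{-r}$. Now
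(\ref{series}) gives the lower bound in (\ref{floor}).

\subsection{Proof of Theorem \ref{th_detperiodic}}

Here $e_\theta=\sqrt2\sin(\cdot-\theta)$ and $G_\theta=1/\rho_1$. Let
$\mathcal E$ be the span of $\cos x$ and $\sin x$ in $L_2$. Let $A_1\ge A_2$ be
the eigenvalues of the quadratic form $s(\cdot)^2$ on $\mathcal E$. Then
\[
\Sigma_\theta=A_1\sin^2(\theta-\phi_n)+A_2\cos^2(\theta-\phi_n)
\]
for some $\phi_n$. If $A_1=A_2$, we take $\phi_n=x_1$ modulo $\pi$. A rotation
of the design preserves its distribution and shifts $\phi_n$ by the same angle.
So $\phi_n$ is uniform modulo $\pi$. In view of (\ref{det0}), it suffices to
prove
\begin{equation}\label{eigenvalues}
A_1=\rho_Ne^{o_p(n)},\qquad A_2=\rho_{N'}e^{o_p(n)},\qquad
N=\lceil n/2\rceil,\quad N'=\lfloor n/2\rfloor+1.
\end{equation}
Note that $A_1$ and $A_2$ are the squared singular values of the $L_2$
projection from $\cH_X$ to $\mathcal E$. They do not change if we allow
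complex-valued functions.

Put $z_j=e^{ix_j}$, $p(z)=\prod_j(z-z_j)=\sum_kp_kz^k$ and
$M_n=\max_{|z|=1}|p(z)|\in[1,2^n]$. The function $\log|1-e^{it}|$ has mean zero,
and it has continuous majorants with arbitrarily small mean. Applying the
uniform law of large numbers to translates of these majorants gives
$\mathbf E\log M_n=o(n)$. Next,
$\log\mathbf E|1-z_1|^{-t}=o(t)$ as $t\downarrow0$. Chernoff's inequality shows
that $\mathbf P(|p'(z_j)|<e^{-\epsilon n})$ is exponentially small for each
$\epsilon>0$. Hence $\min_j|p'(z_j)|\ge e^{-o_p(n)}$.

We first prove the upper bounds. Given values $y_j$, the function
\[
\sum_jy_j\,(z/z_j)^{-\lfloor(n-1)/2\rfloor}\frac{p(z)}{(z-z_j)p'(z_j)},
\qquad z=e^{ix},
\]
is a trigonometric interpolant of degree less than $N'$. Bernstein's inequality
gives $|p(z)/(z-z_j)|\le nM_n$. So the interpolant is bounded by
$e^{o_p(n)}\max_j|y_j|$.

Let $f\in\cH_X$ with $\|f\|_K\le1$. Write $f=f_1+f_2$, where $f_2$ contains the
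frequencies $|k|\ge N'$. For large $n$, the Cauchy--Schwarz inequality and the
monotonicity of $k^2\rho_k$ give $\|f_2\|_\infty^2\le Cn\rho_{N'}$. Replace
$f_2$ by its interpolant. This shows that $f$ is within
$\rho_{N'}^{1/2}e^{o_p(n)}$, in the supremum norm, of a trigonometric polynomial
of degree less than $N'$ that vanishes on the design. The space of such
polynomials has dimension zero for odd $n$ and one for even $n$. This proves the
upper bound on $A_2$ for all $n$, and the upper bound on $A_1$ for odd $n$. For
even $n$, the bound on $A_1$ follows by deleting a design point, which can only
increase $s$.

For the lower bounds, consider $z^{-N}p(z)$ and $z^{-N+1}p(z)$. Both vanish on
the design. For large $n$, their native norms are at most $M_n\rho_N^{-1/2}$ and
$M_n\rho_{N'}^{-1/2}$. Their Fourier coefficients at the frequencies $(-1,1)$
are $(p_{N-1},p_{N+1})$ and $(p_{N-2},p_N)$. These two vectors form a matrix of
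norm at most $2M_n$ and determinant $d_n=p_{N-1}p_N-p_{N-2}p_{N+1}$. Therefore
\[
A_1\ge\rho_N|p_{N+1}|^2/M_n^2,\qquad A_2\ge\rho_{N'}|d_n|^2/(8M_n^4).
\]
Let $Y$ be $p_{N+1}$ or $d_n$, with $n\ge6$. The elementary symmetric
polynomials are algebraically independent, so $Y$ is a nonzero polynomial in
$z_1,\dots,z_n$ with integer coefficients. Its Mahler measure \cite{Mahler} is
at least one, that is, $\mathbf E\log|Y|\ge0$. This follows by applying Jensen's
formula in one variable at a time. Since $|Y|\le2M_n^2$,
\[
\mathbf E\log^-|Y|\le\mathbf E\log^+|Y|\le\log2+2\,\mathbf E\log M_n=o(n).
\]
Thus $|Y|\ge e^{-o_p(n)}$, and (\ref{eigenvalues}) follows.

\subsection{Proof of Proposition \ref{prop_pk}}

Put $\delta=\zeta_n-y^s(\cdot,\theta)$ and
\[
a_n(\theta)=e^*T\delta
=-\tfrac12D_\theta^{-1/2}\nabla_\theta\|\delta\|^2_{L_2}.
\]
Then $a_n\to a$ in $C^2$, where $a$ is the same function with $\zeta$ in place
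of $\zeta_n$. By (A2), $\theta^*$ is the only zero of $a$, and the Jacobian
there is $\dot a=-\frac12D_{\theta^*}^{-1/2}V$. Also $\theta_n^*\to\theta^*$,
and $a_n(\theta_n^*)=0$ for large $n$.

Apply Lemma \ref{le_algebra} to $\br_\theta=S\delta+\eps$, for which
$f=(1-P)\delta+\lambda^{-1}P\eta$. Using (\ref{resolvent}), we obtain
\begin{align*}
Q_n(\theta)&=\lambda\eps^TB^{-1}\eps
+\big\{\lambda\langle\delta,(1-P)\delta\rangle_K
+2\langle\delta,P\eta\rangle_K\big\}
-\lambda u^T\Gamma^{-1}u+z^T(\Psi/\lambda)^{-1}z,\\
u&=e^*(1-P)\delta+\lambda^{-1}e^*P\eta,\\
z&=a_n+e^*\eta-e^*(\lambda+\Xi P)\delta+\lambda^{-1}e^*\Xi P\eta
+R^T\Gamma^{-1}u.
\end{align*}
By Lemma \ref{le_small} and (A3), the following estimates hold in $C^2$. The
term in braces is $o_p(n^{-1/2})$, $\sqrt\lambda\,u=o_p(1)$, and $z=a+o_p(1)$.
Hence, up to a term free of $\theta$,
\[
Q_n=\|a\|^2+o_p(1)\quad\text{in }C^2.
\]
The limit vanishes only at $\theta^*$, where its Hessian $2\dot a^T\dot a$ is
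positive definite. This proves (\ref{quadratic}) and the consistency of $\hth$.

Next, $PT_nP\le\lambda P$. So, for any $h\in\cH$ that depends only on the
design,
\[
\mathbf E\big[\lambda^{-2}\langle h,P\eta\rangle_K^2\mid x_1,\dots,x_n\big]
\le\frac{\sigma^2}{n\lambda}\|P^{1/2}h\|_K^2.
\]
Use this at $\theta_n^*$, with $h$ an entry of $e$, $\partial e$ or $\Xi e$. It
shows that, at $\theta_n^*$, both $u$ and $\partial u$ are $O_p(1)$, and
$z=e^*\eta+o_p(n^{-1/2})$. Therefore
\[
\nabla Q_n(\theta_n^*)=2\dot a^Te_{\theta^*}^*\eta+o_p(n^{-1/2}).
\]
Expanding $\nabla Q_n(\hth)=0$ around $\theta_n^*$ gives
$\hth-\theta_n^*=-\dot a^{-1}e_{\theta^*}^*\eta+o_p(n^{-1/2})$, which is
(\ref{linear}).

\subsection{Proofs of Theorems \ref{th_matern} and \ref{th_gauss} and
Corollary \ref{coro_repair}}

By (\ref{modes}) and (\ref{quadratic}), w.h.p., for all $\theta\in\Theta$,
\begin{equation}\label{basic}
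cn\|\tth-\hth\|^2+\log\det\bK_{\tth}
\le Cn\|\theta-\hth\|^2+\log\det\bK_\theta.
\end{equation}
Take $\theta=\hth$. Then Theorem \ref{th_detmatern} gives
$n\|\tth-\hth\|^2\le O_p(1)\|\tth-\hth\|$, which proves Theorem
\ref{th_matern}.

For the Gaussian kernel, the same choice and (\ref{floor}) give
$n\|\tth-\hth\|^2=O_p(\log n)$. With (\ref{linear}), this proves (i). In
particular, both modes converge to $\theta^*$. Under the condition of (ii),
formula (\ref{wronskian}) then shows that their log-determinants differ by
$o_p(1)$, and (\ref{basic}) proves (ii). The same two steps, with
(\ref{detlambda}) in place of (\ref{floor}) and (\ref{wronskian}), prove
Corollary \ref{coro_repair}.

For (iii), take $\theta=\theta^*$ in (\ref{basic}). This gives
$\det\bK_{\tth}\le O_p(1)\det\bK_{\theta^*}$. By (\ref{wronskian}), we have
$W_b(\tth)=o_p(n^{-1})$ on $\{b_n=b\}$. The normal limit of
$\sqrt n\,W_b(\hth)$ follows from (\ref{linear}). Since $W_b$ is Lipschitz and
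$\mathbf P(b_n=b)=1/2$, these two facts contradict (\ref{conjecture}).

Now let $q=1$, and let $\theta_n'=\hth+o_p(n^{-1/2})$ be arbitrary. Then
$\sqrt n(\theta_n'-\theta^*)$ has a nondegenerate normal limit. Apply
(\ref{rankone}) to $e_\theta$ and $\partial e_\theta$ at $\theta=\theta_n'$. On
$\{b_n=b\}$ we obtain, for a common scalar $k_n\ne0$,
\[
\Lambda=k_n(\theta_n'-\theta^*)(\psi_n+o_p(1)),\qquad
\partial\Lambda=k_n(\psi_n+o_p(1)).
\]
By (\ref{derivative}), the derivative of $\log\det\bK_\theta$ at $\theta_n'$ is
$(2+o_p(1))/(\theta_n'-\theta^*)$, which has exact order $\sqrt n$. On the other
hand, $nQ_n'(\theta_n')=o_p(\sqrt n)$ by (\ref{quadratic}). So, on $\{b_n=b\}$,
$\theta_n'$ is w.h.p. an interior point that is not stationary. This completes
the proof of (iii).

For (iv), let $\zeta_n=\zeta+t_ng_{\theta^*}h$ with $t_n\to0$. The implicit
function theorem gives
\begin{equation}\label{shift}
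\theta_n^*=\theta^*+2t_nV^{-1}D_{\theta^*}h+o(t_n).
\end{equation}
Choose $h$ so that $2V^{-1}D_{\theta^*}h$ is the unit vector along
$\nabla W_b(\theta^*)$, and let $t_n=\epsilon\sqrt{\log n/n}$. By
(\ref{linear}), $n\|\hth-\theta^*\|^2=(\epsilon^2+o_p(1))\log n$. If $\epsilon$
is small, then (\ref{basic}) with $\theta=\theta^*$ gives
$\det\bK_{\tth}\le n\det\bK_{\theta^*}$ w.h.p. Hence
$W_b(\tth)=o_p(n^{-1/2})$ on $\{b_n=b\}$, by (\ref{wronskian}). But
$W_b(\theta_n^*)\ge ct_n$, and $W_b$ is Lipschitz. This proves (iv).

\subsection{Proof of Theorem \ref{th_periodic}}

In this model $\|a(\theta)\|^2=a_0^2\sin^2(\theta-\theta^*)$, and $a_0=V/2>0$.
The mode $\tth$ minimizes
\[
\Phi_n(\theta)=Q_n(\theta)-Q_n(\hth)
+\sigma^2n^{-1}(\log\det\bK_\theta-C_n).
\]
Let $\mathcal Z$ be the finite set consisting of $\theta^*$, the endpoints of
$\Theta$, and the solutions in $\Theta$ of $\|a(\theta)\|^2=\sigma^2\Delta$. Fix
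a small $t>0$. Outside an event of probability $O(t)$, the distance from
$\phi_n$ to $\mathcal Z$ exceeds $2t$. We work outside this event, and put
$\mathcal U=\{\theta\in\Theta:|\theta-\phi_n|\le t\}$. Then w.h.p.
$\hth\notin\mathcal U$.

On $\Theta\setminus\mathcal U$, Theorem \ref{th_detperiodic} shows that
$\log\det\bK_\theta-C_n$ is within $o(1)$ of a bounded Lipschitz function, with
constants depending only on $t$. This has two consequences. First,
$\Phi_n(\hth)$ and $\inf_{\Theta\setminus\mathcal U}\Phi_n$ are both $o_p(1)$.
Second, (\ref{basic}) gives $\tth-\hth=o_p(n^{-1/2})$ on
$\{\tth\notin\mathcal U\}$.

If $\phi_n\in\mathcal I$, then
$\Phi_n(\phi_n)=\|a(\phi_n)\|^2-\sigma^2\Delta_n/n+o_p(1)$ is w.h.p. below a
negative constant depending on $t$. So $\tth\in\mathcal U$. If
$\phi_n\notin\mathcal I$, then either $\mathcal U$ is empty, or
$\Phi_n\ge\|a\|^2-\sigma^2\Delta_n/n-o_p(1)$ is w.h.p. above a positive constant
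on $\mathcal U$. So $\tth\notin\mathcal U$. Letting $t\downarrow0$ proves the
detailed statement.

Finally, $\mathcal I$ is empty if $\Delta=0$, and it has positive length
otherwise. The condition $\log(\rho_k/\rho_{k+1})=o(k)$ is equivalent to
$\Delta_n/n\to0$. Since $\phi_n$ is uniform, the first statement follows.

\subsection{Proof of Theorem \ref{th_inconsistent}}

The space $\cH$ is the sum of the native spaces $\cH_1$ and $\cH_2$ of the two
summands of $K$, and
$\|f\|_K^2=\min\{\|f_1\|_{\cH_1}^2+\|f_2\|_{\cH_2}^2:f=f_1+f_2\}$. The space
$\cH_2$ consists of the $H^1$ functions that vanish on $[-1,0]$, with squared
norm $\int(f')^2dx$. Put
\[
h_1=xe^{-x^2/2}-x_+e^{-x^2/2},\qquad h_2=x_+.
\]
Both functions lie in $\cH$, and $g_\theta=h_1+3\theta^2h_2\ne0$. Thus (A1)
holds. If $\zeta=y^s(\cdot,\theta^*)$, then the $L_2$ loss equals
\[
\|h_1\|_{L_2}^2(\theta-\theta^*)^2
+\|h_2\|_{L_2}^2\{\theta^3-(\theta^*)^3\}^2.
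\]
Its derivative has the sign of $\theta-\theta^*$, and its second derivative at
$\theta^*$ is positive. Thus (A2) holds.

Let $f\in\cH_X$ with $\|f\|_K\le1$. On $[-1,0]$, $f$ agrees with a function in
the unit ball of $\cH_1$. The reproducing property gives
$|f^{(k)}|^2\le(2k-1)!!\le2^kk!$ there. Let $k$ be the number of design points
in $[-1,0]$, so that w.h.p. $k\ge n/3$. The remainder formula for polynomial
interpolation gives $|f|\le(2^k/k!)^{1/2}$ on $[-1,0]$. Since $h_1$ vanishes on
$[0,1]$, we have w.h.p.
\[
s(h_1)\le\epsilon_n:=n^{-n/8}.
\]
In contrast, $[1/2,1]$ contains an open interval of length $1/(2n+2)$ with no
design point. A tent function on this interval, with unit norm in $\cH_2$, shows
that $s(h_2)\ge cn^{-3/2}$. Clearly $s(h_2)\le C$. Also $s(g_\theta)>0$, because
$\cH_X$ contains all polynomial multiples of $e^{-x^2/2}\omega(x)$, and these are
dense in $L_2$.

Since $s$ is a seminorm, we obtain w.h.p.
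\[
s(g_\theta)\le C\epsilon_n\ \text{ if }|\theta|\le\epsilon_n^{1/2},\qquad
s(g_\theta)\ge\epsilon_n^{1/3}\ \text{ if }|\theta|\ge\epsilon_n^{1/8}.
\]
By (\ref{quadratic}), the oscillation of $nQ_n$ on $\Theta$ is $O_p(n)$. By
Theorem \ref{th_general}, the density (\ref{marginal}) is therefore proportional
to $e^{O_p(n)}/s(g_\theta)$, uniformly in $\theta$. The same is true of the
function $(\det\bK_\theta)^{-1/2}e^{-nQ_n(\theta)/(2\sigma^2)}$, which $\tth$
maximizes. Hence $|\tth|\le\epsilon_n^{1/8}$ w.h.p., and
\[
\Pi_n(|\theta|\ge\epsilon_n^{1/8})
\le e^{O_p(n)}\frac{\epsilon_n^{-1/3}}{\epsilon_n^{1/2}\epsilon_n^{-1}}
=e^{O_p(n)}n^{-n/48}=o_p(1).
\]

\subsection{Proof of Theorem \ref{th_coverage}}

We work on $\{b_n=b\}$. By (\ref{detlambda}), the density of $\Pi_n$ is
proportional to
\[
p_n(\theta)=c_n(\det\bK_\theta)^{-1/2}
\exp\{-n(Q_n(\theta)-Q_n(\hth))/(2\sigma^2)\},
\]
up to a factor that is w.h.p. bounded above and below. By (\ref{linear}) and
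(\ref{shift}), $\hth-\theta^*=O_p(n^{-1/2})$. Also
$W_b(\theta)=w^T(\theta-\theta^*)+O(\|\theta-\theta^*\|^2)$. Hence
(\ref{wronskian}) and (\ref{quadratic}) give
\[
\int_\Theta p_n\,d\theta
\ge e^{-O_p(1)}\int_{\|\theta-\theta^*\|\le n^{-1/2}}
\frac{d\theta}{|w^T(\theta-\theta^*)|+n^{-1}}
\ge e^{-O_p(1)}n^{-(q-1)/2}\log n.
\]

By (\ref{floor}) and (\ref{quadratic}), the region
$\|\theta-\theta^*\|>n^{-1/3}$ contributes at most $n^C\exp(-cn^{1/3})$, w.h.p.
In the remaining region, $|w^T(\theta-\theta^*)|>tn^{-1/2}$ implies
$|W_b(\theta)|\ge tn^{-1/2}/2$ for large $n$. So this part contributes at most
\[
Ct^{-1}\sqrt n\int_{\R^q}e^{-cn\|\theta-\hth\|^2}d\theta=O(n^{-(q-1)/2}),
\]
w.h.p. This proves the first claim.

Consequently, on $\{b_n=b\}$, both ends of the credible interval equal
$w^T\theta^*+o_p(n^{-1/2})$. By (\ref{shift}),
$\sqrt n\,w^T(\theta_n^*-\theta^*)$ converges to
$2w^TV^{-1}D_{\theta^*}h\ne0$. So the probability that $b_n=b$ and the interval
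covers $w^T\theta_n^*$ tends to zero. If $q=1$ and both endpoints are singular,
this applies to both values of $b$. The proof is complete.

\begin{thebibliography}{99}

\bibitem{DHS}
{\sc M.~M. Dunlop, T.~Helin, and A.~M. Stuart}, {\em Hyperparameter estimation
in Bayesian MAP estimation: parameterizations and consistency}, SMAI Journal of
Computational Mathematics, 6 (2020), pp.~69--100.

\bibitem{KKS}
{\sc T.~Karvonen, M.~Kanagawa, and S.~S\"arkk\"a}, {\em On the positivity and
magnitudes of Bayesian quadrature weights}, Statistics and Computing, 29 (2019),
pp.~1317--1333.

\bibitem{KO}
{\sc M.~Kennedy and A.~O'Hagan}, {\em Bayesian calibration of computer models},
Journal of the Royal Statistical Society: Series B, 63 (2001), pp.~425--464.

\bibitem{KS}
{\sc D.~Krieg and M.~Sonnleitner}, {\em Random points are optimal for the
approximation of Sobolev functions}, IMA Journal of Numerical Analysis, 44
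(2024). Numbering refers to arXiv:2009.11275.

\bibitem{Mahler}
{\sc K.~Mahler}, {\em On some inequalities for polynomials in several
variables}, Journal of the London Mathematical Society, 37 (1962),
pp.~341--344.

\bibitem{Minh}
{\sc H.~Q. Minh}, {\em Some properties of Gaussian reproducing kernel Hilbert
spaces and their implications for function approximation and learning theory},
Constructive Approximation, 32 (2010), pp.~307--338.

\bibitem{Novak}
{\sc E.~Novak}, {\em Deterministic and Stochastic Error Bounds in Numerical
Analysis}, Lecture Notes in Mathematics 1349, Springer, 1988.

\bibitem{OHagan}
{\sc A.~O'Hagan}, {\em Bayes--Hermite quadrature}, Journal of Statistical
Planning and Inference, 29 (1991), pp.~245--260.

\bibitem{Plumlee}
{\sc M.~Plumlee}, {\em Bayesian calibration of inexact computer models},
Journal of the American Statistical Association, 112 (2017), pp.~1274--1285.

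\bibitem{PJ}
{\sc M.~Plumlee and V.~R. Joseph}, {\em Orthogonal Gaussian process models},
Statistica Sinica, 28 (2018), pp.~601--619.

\bibitem{Tuo}
{\sc R.~Tuo}, {\em Adjustments to computer models via projected kernel
calibration}, SIAM/ASA Journal on Uncertainty Quantification, 7 (2019),
pp.~553--578. Statements and numbering refer to arXiv:1705.03422.

\bibitem{TW15}
{\sc R.~Tuo and C.~F.~J. Wu}, {\em Efficient calibration for imperfect computer
models}, The Annals of Statistics, 43 (2015), pp.~2331--2352.

\bibitem{TW16}
{\sc R.~Tuo and C.~F.~J. Wu}, {\em A theoretical framework for calibration in
computer models: parametrization, estimation and convergence properties},
SIAM/ASA Journal on Uncertainty Quantification, 4 (2016), pp.~767--795.

\bibitem{vdV}
{\sc A.~W. van der Vaart}, {\em Asymptotic Statistics}, Cambridge University
Press, 1998.

\bibitem{Wang}
{\sc Y.~Wang}, {\em Penalized projected kernel calibration for computer
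models}, SIAM/ASA Journal on Uncertainty Quantification, 10 (2022);
arXiv:2103.00807.

\bibitem{Wendland}
{\sc H.~Wendland}, {\em Scattered Data Approximation}, Cambridge University
Press, 2005.

\bibitem{XX}
{\sc F.~Xie and Y.~Xu}, {\em Bayesian projected calibration of computer
models}, Journal of the American Statistical Association, 116 (2021),
pp.~1965--1982.

\end{thebibliography}

\end{document}
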